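\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bff}{\bm{f}}
\newcommand{\avt}{\frac{1}{T}\sum_{t=1}^T}

\begin{document}

\title{Cross-Learning with Coupled Outputs\\ Is Minimax Optimal for Every VC Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Related tasks with limited data can be fitted separately, merged into one, or treated by some compromise. Cross-learning with coupled outputs is a compromise that keeps the predictions of each task model near those of a jointly trained centroid. Its advantage has so far rested on experiments. This paper determines, up to universal constants, the minimax excess risk of learning $T$ classifiers that each disagree with an unknown centroid with probability at most $\epsilon$. The result holds for every class of finite VC dimension $d$, all sample sizes and all $\epsilon$, with no assumption on the input distributions or the label noise. Cross-learning attains this risk once the scarcest tasks are tied to the centroid, and it need not know $\epsilon$. We also prove that the usual alternatives cannot attain it. With $N$ samples per task, there is a regime in which coupled outputs achieve $(d/N)^{3/4}$ up to a logarithm. In the same regime every fixed regularizer, however tuned, and every method that pre-trains on the merged data and then fine-tunes, has worst-case risk at least of order $(d/N)^{1/2}$.
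\end{abstract}

\section{Introduction}

A model fitted to a small dataset reproduces part of the noise in it. Multi-task learning tries to reduce this error with data from related sources. There are two obvious ways to proceed. Separate training fits one model per task and suffers from variance. Consensus training fits one model to all the data and suffers from bias. The basic question about any method in between is whether it can do substantially better than both.

Agorio \emph{et al.} \cite{agorio} study this question for \emph{cross-learning}, which constrains the task models to lie near a common centroid. For a constraint on the parameters and a Gaussian location model, they show that a suitable radius improves on both extremes. They also consider a constraint on the model \emph{outputs} at the training inputs of each task, following \cite{cervino}. This second version performs best in their image experiments. They claim that it, too, exploits the bias-variance trade-off, but they do not analyze it. It has thus remained open how much coupled outputs can gain, whether coupled parameters could gain as much, and whether some other method could gain more.

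Existing theory gives reasons to expect little. For strongly convex losses with nearby optimal parameters, the better of the two extremes is already minimax rate-optimal \cite{chen}; see also \cite{duan}. Larger gains are known under additional structure, such as a shared representation \cite{baxter,maurer} or sparse differences between linear models \cite{li}. A penalty in the prediction norm of each task has recently been analyzed for linear models \cite{kim}. For general classes, the bounds of \cite{crammer} use distances between task predictors to decide which datasets to merge, and \cite{hk} obtains minimax rates when all tasks share an optimal classifier. Fast rates given an accurate auxiliary predictor appear in \cite{kuzborskij}. In our problem the optimal classifiers differ, the centroid is unknown, and the labels may be arbitrarily noisy.

In this paper we answer the three questions for binary classification. First, we find the minimax excess risk of every class of VC dimension $d$ with at least three members. With $N$ samples in each of $T$ tasks it is
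\begin{equation}\label{eq:headline}
\min\Big\{1,\sqrt{\frac{d}{NT}}\Big\}+\min\Big\{\epsilon,\sqrt{\frac{\epsilon D(\epsilon)}{N}}\Big\}
\end{equation}
up to universal constants. Here $D(\epsilon)$ is an explicit combinatorial quantity between $d\log2$ and $d\log(e/\epsilon)$. Theorem~\ref{thm:main} also covers unequal sample sizes and shows that coupled outputs attain the rate. Second, we prove that neither fixed regularizers nor fine-tuning after pre-training can improve on $\min\{\epsilon,\sqrt{d/N}\}$, which is polynomially larger in a range of $\epsilon$ (Theorem~\ref{thm:gap}). Third, we give the multipliers of the method in closed form and show that $\epsilon$ can be selected from the data at no cost in the rate.

Matching the bounds for \emph{every} class requires knowing the largest local entropy of the class over all input distributions. This entropy was known to lie between the orders $d+\log s$ and $d\log s$, where $s$ is the star number truncated at $1/\epsilon$ \cite{hy}. Related quantities govern learning under bounded noise \cite{mn,zh}. Lemmas~\ref{lem:upper} and~\ref{lem:lower} identify it with $D(\epsilon)$, up to constant factors and an additive term of order $d$. The first of them combines ideas from shallow packing \cite{deg,mustafa} with random subsampling \cite{cs}. Our risk analysis uses the offset symmetrization of \cite{lrs}.

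\section{Multi-Task Learning}

Each task $t=1,\dots,T$ has a dataset $\cD_t$ of $N_t\ge1$ independent samples $(x_{ti},y_{ti})$ from a distribution $p_t$ on $\mathcal X\times\{0,1\}$. The datasets are independent. Let $\cF$ be a class of functions $\mathcal X\to\{0,1\}$ with at least three members and VC dimension $d<\infty$. We assume the usual measurability conditions, which hold for instance if $\cF$ is countable. Logarithms are natural, and $c,C$ denote positive universal constants that may change between lines.

With the loss $\ell(y,u)=|y-u|$, define
\[
R_t(f)=\E_{p_t}\ell(y,f(x)),\qquad \rho_t(f,g)=\E_{p_t}|f(x)-g(x)|,
\]
and let $\hat R_t$ and $\hat\rho_t$ be the corresponding averages over $\cD_t$. For a tuple $\bff=(f_1,\dots,f_T)$, put $R(\bff)=\avt R_t(f_t)$ and $\hat R(\bff)=\avt\hat R_t(f_t)$.

For $\epsilon\in[0,1]$, let $\cP(\epsilon)$ be the set of all $(p_1,\dots,p_T)$ for which there are minimizers $f_t^\star$ of $R_t$ over $\cF$ and a centroid $g\in\cF$ with
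\[
\rho_t(f_t^\star,g)\le\epsilon,\qquad t=1,\dots,T.
\]
Nothing else relates the tasks. The error of an estimator $\hat\bff$ is its excess risk $\cE(\hat\bff)=R(\hat\bff)-R(\bff^\star)$.

The separate estimator minimizes $\hat R$ over $\cF^T$. The consensus estimator minimizes it subject to $f_1=\dots=f_T$. If $\cF$ is parametrized as $f(\cdot,\theta)$, cross-learning with coupled parameters and radius $r$ solves
\begin{equation}\label{prob:CL}
\min_{\{\theta_t\},\theta_g}\ \avt\hat R_t(f(\cdot,\theta_t))\quad\text{subject to }\ \|\theta_t-\theta_g\|\le r\ \text{ for all }t.
\tag{$\text{P}_{\text{CL}}$}
\end{equation}

\subsection{The Bias-Variance Trade-Off in the Outputs}

When $N_t=N$, standard VC bounds give errors at most $C\sqrt{d/N}$ for the separate estimator and $\epsilon+C\sqrt{d/(NT)}$ for the consensus one. An informal example suggests how to beat both.

\begin{example}\label{ex:intro}
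Let $\cF$ contain all labelings of $d$ points. Suppose we are told $g$, together with a region of probability $\epsilon$ outside which $f_t^\star=g$. We can keep $g$ outside the region and refit the labels inside. About $N\epsilon$ samples fall there, so the error conditional on the region has order $\sqrt{d/(N\epsilon)}$. Multiplying by the probability of the region gives $\sqrt{\epsilon d/N}$. This is much smaller than both $\epsilon$ and $\sqrt{d/N}$ whenever $d/N\ll\epsilon\ll1$.
\end{example}

In the actual problem neither $g$ nor the regions are known. The cost of locating a region depends on how many small changes of $g$ the class permits. Accordingly, for $0<\epsilon\le1$ we define
\begin{equation}\label{eq:D}
D(\epsilon)=\log\max_{g\in\cF}\ \max_{A\subseteq\mathcal X,\ |A|\le d/\epsilon}\ \#\big\{f|_A:\ f\in\cF,\ f\ne g\text{ on at most $d$ points of }A\big\}.
\end{equation}
The function $D$ is nonincreasing. Taking $A$ shattered for one side, and counting subsets of size at most $d$ for the other, gives
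\begin{equation}\label{eq:Drange}
d\log2\le D(\epsilon)\le d\log(e/\epsilon).
\end{equation}

Call task $t$ \emph{free} if $\epsilon>0$ and $N_t\epsilon\ge D(\epsilon)$, and \emph{tied} otherwise. The estimator $\bff^\dag$ that we analyze is any solution of
\begin{equation}\label{prob:CLF}
\min_{\bff\in\cF^T,\ g\in\cF}\ \hat R(\bff)\quad\text{subject to }\
\begin{cases}\hat\rho_t(f_t,g)\le2\epsilon,&t\text{ free},\\ f_t=g,&t\text{ tied}.\end{cases}
\tag{$\text{P}_{\text{CLF}}$}
\end{equation}
When all tasks are free, this is the output-coupled program of \cite{agorio} with radius $2\epsilon$. The ties are our only modification, and some such device is needed. To see this, take inputs uniform on $d$ shattered points, all labels zero, and $N_t\le d/2$. Let $g=0$ on these points, and let $f_t$ vanish exactly on those seen by task $t$. This choice has no training loss and satisfies $\hat\rho_t(f_t,g)=0$. Yet its error is at least $1/2$ for every $T$.

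\section{Performance Analysis}\label{sec:analysis}

Set $\lambda_t=\sqrt{D(\epsilon)/(N_t\epsilon)}\le1$ for free tasks and $\lambda_t=1$ for tied ones. Put $\psi_t=\lambda_t\epsilon$, so that $\psi_t=\min\{\epsilon,\sqrt{\epsilon D(\epsilon)/N_t}\}$ when $\epsilon>0$. The two components of the rate are
\begin{equation}\label{eq:rates}
\Phi=\max\Big\{\avt\gamma_t:\ \gamma\in[0,1]^T,\ \sum_{t=1}^TN_t\gamma_t^2\le d\Big\},\qquad
\Psi=\Psi(\epsilon)=\avt\psi_t .
\end{equation}
The first is the price of learning what the tasks share, and the second is the price of their differences. For $N_t=N$ they are the two terms of \eqref{eq:headline}.

Our upper bounds, Propositions~\ref{prop:dev}, \ref{prop:upper}, \ref{prop:lagr} and~\ref{prop:adapt}, also hold for real outputs. That is, $\cF$ may consist of functions into $[0,1]$, and $\ell(y,\cdot)$ may be any $1$-Lipschitz loss with values in $[0,1]$, provided the empirical minima are attained. In that case $d$ and $D$ refer to the binary class $\{(x,s)\mapsto\mathbf 1[s<f(x)]\}$ on $\mathcal X\times[0,1)$. The proofs are written to cover this case.

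We begin with a uniform deviation bound. By Lemma~\ref{lem:trim} in the Appendix, there is a set $\cT$ of tasks, depending only on $d$ and the sample sizes, such that
\begin{equation}\label{eq:trim}
T-|\cT|\le T\Phi,\qquad d\sum_{t\in\cT}\frac1{N_t}\le T^2\Phi^2 .
\end{equation}
Call $(\bff,g)\in\cF^{T+1}$ \emph{admissible} if $f_t=g$ for all tied $t$, and define
\begin{equation}\label{eq:Z}
Z=\sup_{(\bff,g)\text{ admissible}}\ \frac1T\sum_{t\in\cT}\big[R_t(f_t)-\hat R_t(f_t)-\lambda_t\hat\rho_t(f_t,g)\big].
\end{equation}
Since the loss lies in $[0,1]$, every admissible pair satisfies
\begin{equation}\label{eq:gen}
R(\bff)\le\hat R(\bff)+\avt\lambda_t\hat\rho_t(f_t,g)+Z+\Phi .
\end{equation}

\begin{proposition}\label{prop:dev}
For arbitrary $p_1,\dots,p_T$, we have $\E Z\le C(\Phi+\Psi)$ and $\operatorname{var}(Z)\le2\Phi^2$.
\end{proposition}

\begin{proof}
Changing one sample of a task $t\in\cT$ changes $Z$ by at most $2/(TN_t)$. The Efron--Stein inequality and \eqref{eq:trim} give the variance bound. For the mean we use the facts (F1)--(F6) listed in the Appendix.

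Put $\varphi_t(x,y)=\ell(y,f_t(x))+\frac{\lambda_t}2|f_t(x)-g(x)|$. The bracket in \eqref{eq:Z} equals
\[
\E_{p_t}\varphi_t-\frac1{N_t}\sum_{i}\varphi_t(x_{ti},y_{ti})-\frac{\lambda_t}2\big(\rho_t(f_t,g)+\hat\rho_t(f_t,g)\big).
\]
By Jensen's inequality, we may replace the true means by averages over an independent copy of the data. The last term is then invariant under exchanging a sample with its copy. Introduce independent uniform signs $\sigma_{ti}$ and write $\sigma_t(\varphi)=N_t^{-1}\sum_i\sigma_{ti}\varphi(x_{ti},y_{ti})$. Symmetrization gives
\[
T\,\E Z\le2\,\E\sup\sum_{t\in\cT}\Big[\sigma_t(\varphi_t)-\frac{\lambda_t}2\hat\rho_t(f_t,g)\Big].
\]
Split $\varphi_t$ into its two summands and give half of the negative term to each. The first summand is $1$-Lipschitz in $f_t(x)$, and the second is $1$-Lipschitz in $f_t(x)-g(x)$. Apply (F5) to both, and write $f_t=g+(f_t-g)$ in the first. With $\cT'$ the set of free tasks in $\cT$, we obtain
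\begin{equation}\label{eq:split}
T\,\E Z\le2\,\E\sup_g\sum_{t\in\cT}\sigma_t(g)+4\,\E\sup_{\bff,g}\sum_{t\in\cT'}\Big[\sigma_t(f_t-g)-\frac{\lambda_t}4\hat\rho_t(f_t,g)\Big].
\end{equation}
We bound both terms conditionally on the inputs. An empty sum contributes nothing.

In the first term, the squared Euclidean distance between the coefficient vectors of $g$ and $g'$ is at most $\sum_{t\in\cT}\hat\rho_t(g,g')/N_t$. This is $\sum_{t\in\cT}1/N_t$ times an $L_1$ distance under a probability measure. By (F1), (F4) and \eqref{eq:trim}, the first term is at most $CT\Phi$.

For the second term, apply (F1) to the mixture of the empirical input distributions of the tasks in $\cT'$, with weights proportional to $\lambda_t$. We get a set $\cG\subseteq\cF$ with $\log|\cG|\le Cd\log(2/\epsilon)$ such that every $g$ has some $g'\in\cG$ with
\[
\sum_{t\in\cT'}\lambda_t\hat\rho_t(g,g')\le\epsilon\sum_{t\in\cT'}\lambda_t\le T\Psi .
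\]
Define
\begin{equation}\label{eq:U}
U_t(g')=\sup_{f\in\cF}\Big\{|\sigma_t(f-g')|-\frac{\lambda_t}4\hat\rho_t(f,g')\Big\}.
\end{equation}
Using \eqref{eq:U} at $f=f_t$ and at $f=g$, and then the triangle inequality, gives
\[
\sigma_t(f_t-g)-\frac{\lambda_t}4\hat\rho_t(f_t,g)\le2U_t(g')+\frac{\lambda_t}2\hat\rho_t(g,g').
\]
It remains to show that $\E\max_{g'\in\cG}\sum_{t\in\cT'}U_t(g')\le CT(\Phi+\Psi)$.

Put $b_t=\psi_t/D(\epsilon)$ and $b=\max_{t\in\cT'}b_t$. Lemma~\ref{lem:offset} gives $U_t(g')\le C(\psi_t+b_tV_t(g'))$, where the $V_t(g')$ are independent across $t$ and $\E e^{V_t(g')/2}\le5$. By Jensen's inequality, $\E e^{b_tV_t(g')/(2b)}\le5^{b_t/b}$. Bounding a maximum of exponentials by their sum therefore yields
\[
\E\max_{g'\in\cG}\sum_{t\in\cT'}b_tV_t(g')\le2b\log|\cG|+2\log5\sum_{t\in\cT'}b_t .
\]
The last sum is at most $T\Psi/\log2$. Moreover $b_t^2=\epsilon/(N_tD(\epsilon))$, so \eqref{eq:Drange} and \eqref{eq:trim} give $b\le C\sqrt\epsilon\,T\Phi/d$. Hence $b\log|\cG|\le C\sqrt\epsilon\log(2/\epsilon)\,T\Phi\le CT\Phi$.
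\end{proof}

The entropy of the centroid enters this proof once, and not once per task. This is what keeps extra logarithms out of the next bound.

\begin{proposition}\label{prop:upper}
Let $p_1,\dots,p_T$ be arbitrary. If $\bff^\circ\in\cF^T$ and $g^\circ\in\cF$ satisfy $\rho_t(f_t^\circ,g^\circ)\le\epsilon$ for all $t$, then
\begin{align}
\E\hat R(\bff^\dag)&\le R(\bff^\circ)+3\Psi,\label{eq:value}\\
\E R(\bff^\dag)&\le R(\bff^\circ)+C(\Phi+\Psi).\label{eq:upper}
\end{align}
\end{proposition}

\begin{proof}
Write $Y_t=\hat\rho_t(f_t^\circ,g^\circ)$, so that $\E Y_t\le\epsilon$ and $\operatorname{var}(Y_t)\le\epsilon/N_t$. Replace $f_t^\circ$ by $g^\circ$ whenever $t$ is tied or $Y_t>2\epsilon$. The result is feasible for \eqref{prob:CLF}, and each replacement raises $\hat R_t$ by at most $Y_t$. For a tied task the expected increase is at most $\epsilon=\psi_t$. For a free task it is at most
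\[
\E\big[Y_t\mathbf 1[Y_t>2\epsilon]\big]\le2\,\E|Y_t-\E Y_t|\le2\sqrt{\epsilon/N_t}\le3\psi_t .
\]
This proves \eqref{eq:value}. By \eqref{eq:gen} and feasibility,
\begin{equation}\label{eq:feas}
R(\bff^\dag)\le\hat R(\bff^\dag)+2\Psi+Z+\Phi,
\end{equation}
and Proposition~\ref{prop:dev} gives \eqref{eq:upper}.
\end{proof}

We now return to classification and show that both terms are unavoidable. The estimators in the next proposition may be randomized and may output classifiers outside $\cF$.

\begin{proposition}\label{prop:lower}
Every estimator satisfies $\sup_{\cP(\epsilon)}\E\,\cE(\hat\bff)\ge c(\Phi+\Psi)$.
\end{proposition}

\begin{proof}
For $f\in\cF$ and $0\le\beta\le1/2$, let $p(\mu,f,\beta)$ be the distribution in which $x\sim\mu$ and $y=f(x)$ with probability $(1+\beta)/2$. Under it, $f$ is a Bayes classifier, and any $f'$ has excess risk $\beta\mu(f'\ne f)$. Also,
\begin{equation}\label{eq:kl}
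\mathrm{KL}\big(p(\mu,f,\beta)\,\|\,p(\mu,f',\beta)\big)=\mu(f\ne f')\,\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2\mu(f\ne f').
\end{equation}
It suffices to prove the bounds $c\Phi$ and $c\Psi$ separately.

For the first, let $\gamma$ attain the maximum in \eqref{eq:rates}, and let $\mu$ be uniform on $d$ shattered points. Choose $g\in\cF$ with uniformly random labels on these points, and set $p_t=p(\mu,g,\gamma_t/4)$. These instances belong to $\cP(0)\subseteq\cP(\epsilon)$. By \eqref{eq:kl}, flipping one label changes the law of all the data by a divergence of at most $\sum_tN_t\gamma_t^2/(4d)\le1/4$. By (F6), each $\hat f_t$ misclassifies each point with probability at least $1/4$. The expected error is thus at least $\Phi/16$.

For the second, let $\epsilon>0$ and $D=D(\epsilon)$. We will choose $\mu$, $g$ and a finite set $\cG\subseteq\cF$ with $\mu(f\ne g)\le\epsilon$ for all $f\in\cG$. Draw the $f_t^\star$ independently and uniformly from $\cG$, and set $p_t=p(\mu,f_t^\star,\beta_t)$. The other datasets are then independent of $(f_t^\star,\cD_t)$ and act as external randomness for task $t$.

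If $D\ge40d$, take $\mu,g,\cG$ from Lemma~\ref{lem:lower} and put $\beta_t=\lambda_t/8$. Each possible law of $\cD_t$ has divergence at most $2N_t\epsilon\beta_t^2\le D/32$ from the law generated by $g$. Since $\log|\cG|\ge D/4\ge10$, (F6) shows that $f_t^\star$ is misidentified with probability at least $1/2$. The set $\cG$ is $\epsilon/4$-separated, so $\mu(\hat f_t\ne f_t^\star)\ge\epsilon/8$ with probability at least $1/2$. Task $t$ has expected excess risk at least $\psi_t/128$.

If $D<40d$, put $k=\max\{1,d-1\}\ge D/80$. There are points $x_0,\dots,x_k$ and a set $\cG$ of $2^k$ members of $\cF$ that agree at $x_0$ and realize all labelings of $x_1,\dots,x_k$. For $d\ge2$, use a shattered set. For $d=1$, note that among three distinct classifiers there are two that are not complementary. Take any $g\in\cG$. Give mass $\epsilon/k$ to each of $x_1,\dots,x_k$ and the rest to $x_0$, and put $\beta_t=\frac14\min\{1,\sqrt{k/(N_t\epsilon)}\}$. Flipping one label of $f_t^\star$ again costs divergence at most $1/4$. Task $t$ therefore has expected excess risk at least $\beta_t\epsilon/4\ge c\psi_t$.
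\end{proof}

Together, the last two propositions give our main result.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. For every class $\cF$ of at least three classifiers with finite VC dimension, all $T,N_1,\dots,N_T\ge1$ and all $\epsilon\in[0,1]$,
\[
c(\Phi+\Psi)\ \le\ \inf_{\hat\bff}\sup_{\cP(\epsilon)}\E\,\cE(\hat\bff)\ \le\ \sup_{\cP(\epsilon)}\E\,\cE(\bff^\dag)\ \le\ C(\Phi+\Psi),
\]
where the infimum is over all estimators and $\bff^\dag$ is any solution of \eqref{prob:CLF}.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:lower} with Proposition~\ref{prop:upper} for $\bff^\circ=\bff^\star$.
\end{proof}

Theorem~\ref{thm:main} locates the point at which a task benefits from a model of its own. Below about $D(\epsilon)/\epsilon$ samples, using the centroid is optimal in the worst case. Above it, the contribution of the task decreases as in Example~\ref{ex:intro}, with $D(\epsilon)$ in place of $d$. The VC dimension alone does not determine this rate.

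\begin{example}
For all labelings of $d$ points, $D(\epsilon)=d\log2$. For thresholds on a line, $D(\epsilon)\le\log3$. In both cases the rate has no logarithm. For halfspaces in $\mathbb R^m$ with $m\ge2$, we have $d=m+1$. Among finitely many points of the curve $s\mapsto(s,\dots,s^m)$, any $\lfloor m/2\rfloor$ can be cut off by the halfspace $\prod_i(s-s_i)^2\le0$. Hence $D(\epsilon)$ has order $d\log(e/\epsilon)$, and no estimator avoids the logarithm.
\end{example}

\section{Coupled Parameters and Fine-Tuning}

Program \eqref{prob:CLF} has two distinctive features. It measures closeness on the inputs of each task, and it trains the centroid together with the task models. We now examine two broad families of methods, each lacking one of these features. Throughout this section, $N_t=N\ge d$.

A \emph{fixed regularizer} is a family of subsets of $\cF^T$ that is totally ordered by inclusion and does not depend on the data or on the $p_t$. An estimator \emph{uses} it if it always minimizes $\hat R$ over some member of the family. The member may be selected in any way, even by an oracle that sees both the data and the distributions. This covers \eqref{prob:CL} with any parametrization, norm and choice of $r$. It also covers any data-independent penalty with a tuned weight, since a penalized solution minimizes $\hat R$ over a sublevel set of the penalty.

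\begin{proposition}\label{prop:param}
Let $d\ge2$. For every fixed regularizer there is an instance in $\cP(\epsilon)$ on which every estimator that uses it has $\E\,\cE(\hat\bff)\ge c\min\{\epsilon,\sqrt{d/N}\}$.
\end{proposition}

\begin{proof}
Let $k=\lfloor d/2\rfloor$, and let $J_1,J_2$ be disjoint $k$-point subsets of a shattered set. Our inputs will lie in $J_1\cup J_2$. Restricted to these points, the members of the regularizer form a finite chain. Fix a small universal constant $\alpha\le1/2$, to be chosen below. Say that a member \emph{covers} $J_i$ if, for every array $u\in\{0,1\}^{T\times J_i}$, it contains a tuple whose values on $J_i$ differ from $u$ in at most a fraction $\alpha$ of the entries.

The members that cover a given $J_i$ form an upper segment of the chain. After renaming, we may therefore assume that every member covering $J_2$ also covers $J_1$. Let $u$ be an array on $J_2$ that is not approximated by the largest member failing to cover $J_2$. If there is no such member, let $u$ be arbitrary.

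Put $\eta=\sqrt{k/N}$, $\beta=\eta/25$ and $\epsilon'=\min\{\epsilon,\alpha\eta\}$. In task $t$, with probability $\epsilon'$ the input is uniform on $J_2$ and has label $u_{tx}$. Otherwise it is uniform on $J_1$ and has label $0$ with probability $(1+\beta)/2$. A centroid that vanishes on $J_1\cup J_2$ shows that this instance lies in $\cP(\epsilon)$. If the selected member does not cover $J_2$, then $\cE(\hat\bff)\ge\alpha\epsilon'$. We show that otherwise the estimator fits the noise on $J_1$.

For $x\in J_1$, let $\zeta_{tx}$ be $\eta$ times the difference between the numbers of ones and zeros observed at $x$ in $\cD_t$. Then $|\E\zeta_{tx}|\le1/25$ and $v=\operatorname{var}(\zeta_{tx})\in[3/8,1]$. The centered variable is a sum of independent terms bounded by $2$, so its fourth moment is at most $3v^2+4v\le14v^2$. By H\"older's inequality, its mean absolute value is at least $\sqrt{v/14}\ge4/25$. Consequently $\E(\zeta_{tx})_+\ge1/25$ and $\E\zeta_{tx}^2\le2$.

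Write $\langle\cdot\rangle$ for the average over $t$ and $x\in J_1$. Let $B$ be the fraction of all samples that fall in $J_2$, and put $q=1/5000$. The Paley--Zygmund inequality gives $\langle\zeta_+\rangle\ge1/50$ with probability at least $q$. By Markov's inequality, the event
\begin{equation}\label{eq:event}
\langle\zeta_+\rangle\ge1/50,\qquad\langle\zeta^2\rangle\le8/q,\qquad B\le4\alpha\eta/q
\end{equation}
has probability at least $q/2$.

Up to a term that does not depend on $\bff$, the empirical risk $\hat R(\bff)$ equals $-\eta\langle f\zeta\rangle$ plus a number in $[0,B]$. A member covering $J_1$ contains a tuple within fraction $\alpha$ of the array $\mathbf 1[\zeta>0]$. Comparing the minimizer with this tuple gives
\[
\langle\hat f\zeta\rangle\ge\langle\zeta_+\rangle-\sqrt{\alpha\langle\zeta^2\rangle}-B/\eta .
\]
Choose $\alpha$ so that the right side is at least $1/100$ on \eqref{eq:event}. The Cauchy--Schwarz inequality then gives $\langle\hat f\rangle\ge c$, and so $\cE(\hat\bff)\ge\beta(1-\epsilon')\langle\hat f\rangle\ge c\eta$. Thus, on \eqref{eq:event}, the error is at least $c\min\{\epsilon,\eta\}$ whichever member is selected. The error is always nonnegative, so the claim follows.
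\end{proof}

One might instead train a centroid on the merged data and only afterwards adapt it to each task. Call an estimator a \emph{fine-tuning method} if each $\hat f_t$ is a possibly randomized function of $\cD_t$ and of the multiset of all samples, with task identities removed. Both stages are otherwise unrestricted. In particular, the second may impose an output constraint around the pre-trained model.

\begin{proposition}\label{prop:finetune}
There is a universal $d_0$ such that, for $d\ge d_0$ and $T\ge3$, every fine-tuning method satisfies $\sup_{\cP(\epsilon)}\E\,\cE(\hat\bff)\ge c\min\{\epsilon,\sqrt{d/N}\}$.
\end{proposition}

\begin{proof}
Take a shattered set $\{x_0\}\cup J$ with $|J|=k=d-1$. Let $v$ be uniform on a subset of $\{0,1\}^J$ that has at least $e^{k/8}$ elements at pairwise Hamming distances at least $k/4$. Such a subset exists by the Gilbert--Varshamov bound. Put $\beta=\min\{\epsilon,\frac18\sqrt{k/N}\}$ and $m=\lfloor(T-1)/2\rfloor$.

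In each of the first $m+1$ tasks, $x$ is uniform on $J$ and $y=v_x$ with probability $(1+\beta)/2$. In each of the next $m$ tasks, with probability $\beta$ the input is uniform on $J$ and $y=1-v_x$; otherwise the sample is $(x_0,0)$. A remaining task, if any, always produces $(x_0,0)$. The centroid equal to $v$ on $J$ and to $0$ at $x_0$ shows that these instances lie in $\cP(\epsilon)$.

Fix $t\le m+1$, and let $M$ be the multiset of samples of the other tasks. The classifier $\hat f_t$ depends only on $\cD_t$ and $M$, which are independent given $v$. The law of $\cD_t$ has divergence at most $N\beta^2\le k/64$ from the law with fair labels.

We claim that $M$ carries a bounded amount of information about $v$. Let $n=mN$. Let $s$ count the samples of $M$ in $J$, and let $a$ count those among them that agree with $v$. Then $a\sim\mathrm{Bin}(n,(1+\beta)/2)$ and $s-n\sim\mathrm{Bin}(n,\beta)$ are independent. Hence
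\[
n\le s\le2n,\qquad\E(2a-s)=0,\qquad\E(2a-s)^2\le2n .
\]
Define a reference law for $M$ by drawing $s$ as above, drawing $s$ independent uniform elements of $J\times\{0,1\}$, and completing with copies of $(x_0,0)$. This law does not depend on $v$. Under it, $a$ given $s$ is $\mathrm{Bin}(s,1/2)$, while $M$ given $(a,s)$ has the same distribution as under the true law. Every atom of the true law of $a$ is at most $C/\sqrt n$. The entropy bound for binomial coefficients gives
\[
\binom sa2^{-s}\ge(2s)^{-1/2}e^{-(2a-s)^2/s}.
\]
The divergence of the law of $M$ from the reference is therefore at most
\[
\log(C/\sqrt n)+\tfrac12\log(4n)+\E(2a-s)^2/n\le C .
\]

By (F6), for large enough $d$ any decoder misses $v$ with probability at least $1/2$. Thus $\hat f_t$ is wrong on at least $k/8$ points of $J$ with probability at least $1/2$, and its expected excess risk is at least $\beta/16$. This applies to at least half of the tasks, and the others have nonnegative excess risk.
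\end{proof}

Neither lower bound decreases with $T$. Comparing them with Theorem~\ref{thm:main} gives a polynomial separation.

\begin{theorem}\label{thm:gap}
Let $\cF$ be any class of VC dimension $d\ge\max\{2,d_0\}$. Let $N\ge d$, $T\ge\max\{3,\sqrt{N/d}\}$ and $\epsilon=\sqrt{d/N}$. Then
\[
\sup_{\cP(\epsilon)}\E\,\cE(\bff^\dag)\le C\Big(\frac dN\Big)^{3/4}\sqrt{\log\frac{eN}d},
\qquad\text{whereas}\qquad
\sup_{\cP(\epsilon)}\E\,\cE(\hat\bff)\ge c\Big(\frac dN\Big)^{1/2}
\]
for every fine-tuning method and every estimator that uses a fixed regularizer. The latter include the separate estimator, the consensus estimator and \eqref{prob:CL}.
\end{theorem}

\begin{proof}
Substitute the values of $\epsilon$ and $T$ in Theorem~\ref{thm:main}, using \eqref{eq:Drange}, and in Propositions~\ref{prop:param} and~\ref{prop:finetune}.
\end{proof}

\section{Dual Variables and Choice of the Radius}

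\subsection{Multipliers in Closed Form}

The algorithm of \cite{agorio} works with the Lagrangian of the output constraints and searches for its multipliers. For the statistical rate, neither this search nor strong duality is needed. The numbers $\lambda_t$ of Section~\ref{sec:analysis} suffice.

\begin{proposition}\label{prop:lagr}
Let $(\hat\bff,\hat g)$ minimize $\hat R(\bff)+\avt\lambda_t\hat\rho_t(f_t,g)$ over admissible pairs. For arbitrary $p_1,\dots,p_T$,
\[
\E R(\hat\bff)\le\inf_{\bff\in\cF^T,\,g\in\cF}\Big\{R(\bff)+\avt\lambda_t\rho_t(f_t,g)\Big\}+C(\Phi+\Psi).
\]
\end{proposition}

\begin{proof}
Given any $(\bff,g)$, replace $f_t$ by $g$ in the tied tasks. This does not increase the penalized objective, because $\lambda_t=1$ there and the loss is $1$-Lipschitz. The expected minimum is thus at most the expression in braces. Apply \eqref{eq:gen} and Proposition~\ref{prop:dev}.
\end{proof}

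When $N_t=N$, this estimator attains \eqref{eq:headline} as soon as the \emph{average} of the distances $\rho_t(f_t^\star,g)$ is $O(\epsilon)$. A fraction $\epsilon$ of the tasks may therefore be unrelated to the rest.

\subsection{Unknown Radius}

For $j=0,1,\dots$, up to the first index with $2^j\Phi\ge1$, let $\epsilon_j$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ with $\Psi(\epsilon_j)\le2^j\Phi$. It exists because $\Psi(\epsilon)\le\epsilon$ and $\Phi>0$. Let $\bff^j$ solve \eqref{prob:CLF} for $\epsilon_j$. Select $\hat\jmath$ by minimizing $\hat R(\bff^j)+K2^j\Phi$.

\begin{proposition}\label{prop:adapt}
For a suitable universal constant $K$, we have $\sup_{\cP(\epsilon)}\E\,\cE(\bff^{\hat\jmath})\le C(\Phi+\Psi(\epsilon))$ simultaneously for all $\epsilon\in[0,1]$.
\end{proposition}

\begin{proof}
Let $Z_j$ be the variable \eqref{eq:Z} for $\epsilon_j$. Proposition~\ref{prop:dev} gives $\E Z_j\le C_12^j\Phi$ for a universal $C_1$, and
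\[
\E\big(Z_j-\E Z_j-2^j\Phi\big)_+\le\frac{\operatorname{var}(Z_j)}{4\cdot2^j\Phi}\le2^{-j}\Phi .
\]
Hence $Y=\max_j(Z_j-(C_1+1)2^j\Phi)_+$ has mean at most $2\Phi$. Take $K=C_1+4$. By \eqref{eq:feas} and the choice of $\hat\jmath$, for every $j$,
\begin{equation}\label{eq:select}
R(\bff^{\hat\jmath})\le\hat R(\bff^{\hat\jmath})+K2^{\hat\jmath}\Phi+Y\le\hat R(\bff^j)+K2^j\Phi+Y .
\end{equation}
If $\epsilon=0$, take $j=0$. Otherwise choose a power of two $\epsilon'\in[\epsilon,2\epsilon)$. Since $D$ is nonincreasing, $\Psi(\epsilon')\le2\Psi(\epsilon)$. Take the least $j$ with $\Psi(\epsilon')\le2^j\Phi$. In both cases $\epsilon_j\ge\epsilon$ and $2^j\Phi\le\Phi+4\Psi(\epsilon)$. By \eqref{eq:value}, $\E\hat R(\bff^j)\le R(\bff^\star)+3\cdot2^j\Phi$. Taking expectations in \eqref{eq:select} completes the proof.
\end{proof}

\section{Conclusions}

We determined the minimax risk of multi-task classification under closeness of outputs, for every VC class and all sample sizes. Cross-learning with coupled outputs attains it, with or without knowledge of the radius. It can improve polynomially on separate training, consensus, coupled parameters and fine-tuning. This establishes, in the worst-case sense, the advantage claimed in \cite{agorio}.

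The results have three limits. They concern global minimizers and say nothing about the convergence of gradient methods. The upper bounds cover bounded real outputs and Lipschitz losses, but the matching lower bounds are for binary classification. Finally, the gain over consensus requires $N_t\epsilon$ to exceed $D(\epsilon)$. Explaining the gains observed for networks with far more parameters than samples will therefore require assumptions beyond closeness of outputs, or a smaller effective class.

\appendix

\subsection{Standard Results}

A set is $\delta$-separated if its distinct members are at distance at least $\delta$. We use the following facts.

\begin{enumerate}
\item[(F1)] \emph{Packing} \cite{haussler}. For any probability measure $\mu$ and $0<\delta\le1$, a $\delta$-separated subset $\cG$ of $\cF$ in $L_1(\mu)$ has $\log|\cG|\le Cd\log(2/\delta)$. A maximal such subset is a $\delta$-net.
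\item[(F2)] \emph{One-inclusion prediction} \cite{hlw}. For a binary class of VC dimension $d$, there is a deterministic rule whose expected prediction error, given $m$ independent inputs labeled by any member of the class, is at most $2d/m$.
\item[(F3)] \emph{Pajor's lemma} \cite{pajor}. A family $\cS$ of subsets of a finite set shatters at least $|\cS|$ subsets.
\item[(F4)] \emph{Dudley's inequality} \cite[Sec.~8.1]{vershynin}. Let $0\in\mathcal A\subset\mathbb R^n$ have Euclidean covering numbers $\mathcal N(s)$, and put $I=\int_0^\infty\sqrt{\log\mathcal N(s)}\,ds$. For independent uniform signs, $\sup_{a\in\mathcal A}|\sum_i\sigma_ia_i|$ has mean at most $CI$. It exceeds $C(I+\sqrt u\operatorname{diam}\mathcal A)$ with probability at most $2e^{-u}$.
\item[(F5)] \emph{Contraction} \cite{mz}. For $1$-Lipschitz maps $\kappa_i$, weights $w_i\ge0$ and bounded functions $a_i,B$ of an index $\omega$,
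\[
\E\sup_\omega\Big[B(\omega)+\sum_iw_i\sigma_i\kappa_i(a_i(\omega))\Big]\le\E\sup_\omega\Big[B(\omega)+\sum_iw_i\sigma_ia_i(\omega)\Big].
\]
\item[(F6)] \emph{Testing} \cite[Ch.~2]{tsybakov}. A test between two equally likely laws at divergence at most $1/4$ errs with probability at least $1/4$. If $m\ge2$ equally likely laws each have divergence at most $\kappa$ from one reference law, any decoder errs with probability at least $1-(\kappa+\log2)/\log m$.
\end{enumerate}

For real outputs, $L_1(\mu)$ distances equal the distances in the associated binary class under the product of $\mu$ and Lebesgue measure. Thus (F1) and Lemma~\ref{lem:upper} below carry over to that case.

\subsection{Auxiliary Proofs for Section~\ref{sec:analysis}}

We first construct the set of tasks used in \eqref{eq:Z}.

\begin{lemma}\label{lem:trim}
There is a set $\cT\subseteq\{1,\dots,T\}$ that satisfies \eqref{eq:trim}.
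\end{lemma}

\begin{proof}
If $\sum_tN_t\le d$, then $\Phi=1$ and we take $\cT=\emptyset$. Otherwise choose $\tau>0$ so that $\gamma_t=\min\{1,\tau/N_t\}$ satisfies $\sum_tN_t\gamma_t^2=d$. Then $\sum_t\gamma_t\le T\Phi$. For $\cT=\{t:N_t>\tau\}$, this gives $T-|\cT|\le T\Phi$ and $\sum_{t\in\cT}1/N_t\le T\Phi/\tau$. Since $N_t\gamma_t\le\tau$, we also have $d\le\tau T\Phi$. Multiply the last two inequalities.
\end{proof}

The next two lemmas relate $D$ to local entropy. In both, we identify a classifier $f$ with the set $\{x:f(x)\ne g(x)\}$. This preserves distances and the VC dimension. We write $\mathcal B_\mu(g,r)$ for the members of $\cF$ within distance $r$ of $g$ in $L_1(\mu)$.

\begin{lemma}\label{lem:upper}
For every probability measure $\mu$, every $g\in\cF$ and $0<\delta\le r\le1$, a $\delta$-separated set $\cG\subseteq\mathcal B_\mu(g,r)$ satisfies
\[
\log|\cG|\le D(r)+Cd\log(2r/\delta).
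\]
\end{lemma}

\begin{proof}
By (F1), $\cG$ is finite and the claim holds for $r>1/2$. Let $r\le1/2$, $m=\lceil16d/\delta\rceil$ and $k=4mr$. Draw $m$ independent points from $\mu$. Call $f\in\cG$ good if at most $k$ of the draws belong to $f$, and the rule in (F2), trained on the labels of $f$, has error less than $\delta/2$. By Markov's inequality, each condition fails with probability at most $1/4$. Some sample therefore makes at least half of $\cG$ good.

Distinct good members have distinct labels on this sample. Otherwise they would both be at distance less than $\delta/2$ from the same predictor. We thus have a set $A$ of at most $m$ points and a family $\cS$ of at least $|\cG|/2$ traces on $A$, each of size at most $k$.

By (F3), $\cS$ shatters at least $|\cG|/2$ sets $I$. Each has $|I|\le d$ and is contained in some $S_I\in\cS$. Form $A'\subseteq A$ by keeping each point independently with probability $p=d/k\le1/64$. Then $A'\cap S_I=I$ with probability at least $p^d(1-p)^k\ge p^de^{-2d}$. Independently, $|A'\setminus S_I|\le2mp=d/(2r)$ with probability at least $1/2$.

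When both events occur, $|A'|\le d/r$ and $I$ is a trace on $A'$ of size at most $d$. By \eqref{eq:D}, this can happen for at most $e^{D(r)}$ sets $I$ at once. Taking expectations gives
\[
\tfrac14|\cG|\,p^de^{-2d}\le e^{D(r)} .
\]
Since $1/p\le68r/\delta$, the lemma follows.
\end{proof}

The traces counted by $D(\epsilon)$ need not be well separated under the uniform distribution. To obtain a converse, we weight each point by the information it carries.

\begin{lemma}\label{lem:lower}
If $D(\epsilon)\ge40d$, there are a finitely supported probability measure $\mu$, a centroid $g\in\cF$ and an $\epsilon/4$-separated set $\cG\subseteq\mathcal B_\mu(g,\epsilon/2)$ with $\log|\cG|\ge D(\epsilon)/4$.
\end{lemma}

\begin{proof}
Write $D=D(\epsilon)$, and let $g$ and $A$ attain \eqref{eq:D}. We have $e^D$ traces on $A$ of size at most $d$. Since $2^{|A|}\ge e^D$, we have $|A|\ge2d$. Some $x_0\in A$ therefore belongs to at most half of the traces. Discard those traces.

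Place the other points of $A$ in distinct, uniformly random cells of an array with $d$ rows and $\lceil1/\epsilon\rceil$ columns. A given trace has at most one point in each row with probability at least $d!/d^d\ge e^{-d}$. We can thus fix a placement for which the family $\cS$ of such traces has
\[
L:=\log|\cS|\ge D-2d .
\]
Write each member of $\cS$ as a word $s=(s_1,\dots,s_d)$, where $s_i$ is its point in row $i$, or a blank if it has none.

Let $\pi$ be the uniform law on $\cS$, and put $a_i(s)=\lfloor-\log\pi(s_i\mid s_1,\dots,s_{i-1})\rfloor$. These are nonnegative integers whose sum lies in $(L-d,L]$. The number of nonnegative integer vectors of length $d$ with sum at most $L$ is at most
\[
e^{L/8}\Big(\sum_{j\ge0}e^{-j/8}\Big)^d\le e^{L/8}9^d .
\]
Hence one vector $a$ is shared by a subfamily $\cS_a$ of at least $e^{7L/8}9^{-d}$ words. Put $W=\sum_ia_i>L-d>0$.

Give mass $\epsilon a_i/(2W)$ to every point in row $i$. The total is at most $\epsilon\lceil1/\epsilon\rceil/2\le1$, and we give the remaining mass to $x_0$. Under this measure $\mu$, every word has mass at most $\epsilon/2$. Each row $i$ in which two words differ contributes at least $\epsilon a_i/(2W)$ to their distance. Two words at distance less than $\epsilon/4$ must therefore agree on a set $I$ of rows with $a(I):=\sum_{i\in I}a_i>W/2$.

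Fix a word $s'$ and a set $I$. On $\cS_a$ we have $\pi(s_i\mid s_1,\dots,s_{i-1})\le e^{-a_i}$. Consequently,
\[
\pi\{s\in\cS_a:s_I=s'_I\}\le e^{-a(I)}\sum_{s\in\cS:\,s_I=s'_I}\ \prod_{i\notin I}\pi(s_i\mid s_1,\dots,s_{i-1})\le e^{-a(I)},
\]
where the last step sums over the free coordinates from last to first. Summing over $I$, at most $2^de^{L-W/2}\le2^de^{(L+d)/2}$ words of $\cS_a$ are at distance less than $\epsilon/4$ from $s'$. Greedy selection now gives an $\epsilon/4$-separated subfamily whose size has logarithm at least
\[
\tfrac38L-d\log(18\sqrt e)\ge\tfrac38D-5d\ge D/4 .
\]
Let $\cG$ contain one member of $\cF$ for each selected trace.
\end{proof}

Finally, we bound the contribution of a single task when the centroid is fixed.

\begin{lemma}\label{lem:offset}
Fix a free task $t$, its inputs and $g'\in\cF$. The variable in \eqref{eq:U} satisfies $U_t(g')\le C\psi_t(1+V/D(\epsilon))$, where $V\ge0$ is a function of the signs of task $t$ and $\E e^{V/2}\le5$.
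\end{lemma}

\begin{proof}
Write $D=D(\epsilon)$. The coefficient vectors of $\sigma_t(f-g')$ and $\sigma_t(f'-g')$ are at Euclidean distance at most $\sqrt{\hat\rho_t(f,f')/N_t}$. For $\epsilon\le r\le1$, we have $d\log2\le D(r)\le D$. Lemma~\ref{lem:upper} then bounds the entropy integral of the ball $\{f:\hat\rho_t(f,g')\le r\}$ by $C\sqrt{rD/N_t}$. The same bound holds for $r>1$, since the ball no longer grows.

Fix $u\ge0$, and apply (F4) to each radius $r=2^j\epsilon$, $j\ge0$, with $u+j$ in place of $u$. Since $\epsilon/N_t=\psi_t^2/D$, with probability at least $1-4e^{-u}$ we have, for all $j$,
\[
\sup_{\hat\rho_t(f,g')\le2^j\epsilon}|\sigma_t(f-g')|\le C\psi_t\sqrt{2^j\big(1+(u+j)/D\big)} .
\]
Given $f$, take the least $j$ with $\hat\rho_t(f,g')\le2^j\epsilon$. Then $\frac{\lambda_t}4\hat\rho_t(f,g')\ge(2^j-1)\psi_t/8$. On the event above, it follows that
\[
\frac{U_t(g')}{\psi_t}\le\frac18+\sup_{j\ge0}\Big[C\sqrt{2^j(1+u/D)}-\frac{2^j}{16}\Big]+\sup_{j\ge0}\Big[C\sqrt{2^jj/D}-\frac{2^j}{16}\Big]\le C_2\Big(1+\frac uD\Big)
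\]
for a universal $C_2$, because $D\ge\log2$. Put $V=D\,(U_t(g')/(C_2\psi_t)-1)_+$. Then $\mathbb P(V>u)\le4e^{-u}$, and integrating this tail gives $\E e^{V/2}\le5$.
\end{proof}

\end{document}
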